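# Deep Model Predictive Control with Sharp Limits on the Size and Time Variation of Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study constrained, control affine, discrete time systems with exactly measured state and a bounded matched uncertainty of unknown structure. The convergence theorem for deep model predictive control by Mishra, Gasparino, Velasquez and Chowdhary requires a time invariant uncertainty, an accurate network and a fast nominal controller. Its tube must also withstand the uncertainty and the network output together at every step. We modify the controller so that the tube has to withstand the uncertainty at every step, but the combined disturbance only once, from the origin. Given enough input authority on an inner level set, the state then converges for every continuous uncertainty, whatever the network does. The uncertainty may also be periodic in time with unknown period, or almost periodic with frequencies in a given countable set. For any time variation of zero entropy, the time average of the state norm vanishes.

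We prove converses for deterministic controllers. For stabilizable linear models with convex constraints, we determine the exact critical size of the uncertainty. If the frequencies range over an uncountable Borel set, no controller guarantees convergence, however small the uncertainty is.

**Index Terms**—safety critical systems, model predictive control, adaptive control, time varying uncertainty, fundamental limits

## I. Introduction

A learning element in a feedback loop can remove a modeling error, but until it has learned, it can also add to that error. Under hard constraints, the designer must decide how much safety margin to set aside for learning. The designer must also know how much the uncertainty may change while it is being learned.

Mishra, Gasparino, Velasquez and Chowdhary [1], [2] combine a *deep neural network* (DNN) with tube based *model predictive control* (MPC) [3]. The DNN cancels a matched uncertainty, and the MPC treats the DNN output as a further persistent disturbance. Their main result [1, Theorem 1] proves convergence to the origin for time invariant uncertainty under three conditions: the enlarged disturbance is small enough for the tube, the contraction factor of the MPC satisfies $\gamma^2<1/2$, and the reconstruction error is at most $\beta\|x\|^2$ with small $\beta$. Their experiments include a periodically switching uncertainty, which the theorem does not cover.

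Cancellation inside a robust MPC is also used in [4], and for time varying uncertainty in [5]. The scheme of [6] does not enlarge the disturbance, because its learned model enters only the cost, but its convergence results require excitation. Convergence with kinky inference is proved in [7], and safe near optimal operation with Gaussian processes in [8]. Both use a known regularity bound on a time invariant function. The mistake bounds of [9] use a compact parametrization. Köhler [10] treats large, linearly parametrized uncertainty with soft state constraints. His error bound grows with the path length of the parameters, so it does not give convergence under persistent periodic variation. Adaptive internal models [11] reject finitely many additive sinusoids of unknown frequency.

Our contributions are as follows.

(a) Theorem 1 replaces the tube condition of [1] by two weaker ones and allows time varying uncertainty. It replaces the conditions on $\gamma$ and $\beta$ by a condition on input authority. Proposition 1 shows that our controller also converges under the hypotheses of [1].

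(b) Theorem 2 gives a necessary condition on the size of the uncertainty. For stabilizable linear models with convex constraints, the condition is also sufficient, apart from boundary cases.

(c) Theorem 3 shows that countability of the frequency set cannot be relaxed among Borel sets, and that zero entropy cannot be relaxed to any positive entropy bound.

We are not aware of earlier versions of these limits. The ingredients of the controller are known. Nearest neighbor prediction along arbitrary sequences is analyzed in [12] and is used for control in [13], with related results in [14]. We combine predictors by weighted majority and halving [15]. The link between entropy and predictability is classical [16]. Our projection step is a safety filter in the spirit of [17], and our linear law adapts interpolating control [18]. The nested interval step in Theorem 3 is the usual argument for lacunary sequences [19].

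### Organization

Section II states the problem. Sections III and IV construct the learning and predictive components. Section V contains the results, Section VI applies them to wing-rock dynamics, and Section VII concludes. The proofs are collected in the appendix.

### Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\varphi\|_{\mathcal X}=\sup_{x\in\mathcal X}\|\varphi(x)\|$, and $M^\dagger$ for the pseudo-inverse. Sums and differences of sets are elementwise, so $\mathcal H-\mathcal H=\{v-v':v,v'\in\mathcal H\}$. A set of times has *density zero* if it has $o(T)$ elements below $T$.

## II. Problem setup

Consider the system

$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h_t(x_t)\big),\tag{1}$$

with the following properties.

- (1-a) The constraints are $x_t\in\mathcal X\subset\mathbb R^d$ and $u_t\in\mathbb U\subset\mathbb R^m$. Both sets are compact neighborhoods of the origin, and $\mathbb U$ is convex.
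- (1-b) The maps $f,g$ are known and continuous on $\mathbb R^d$, with $f(0)=0$ and $\operatorname{rank}g(x)=m$. On $\mathcal X$ we have $\|g(x)\|\le\delta_g$.
- (1-c) The maps $h_t:\mathbb R^d\to\mathbb R^m$ are unknown, and $\|g(x)h_t(x)\|\le w_{\max}$ on $\mathcal X$.

Put $\bar f(x,u)=f(x)+g(x)u$. A *controller* is any deterministic rule that maps $(x_0,\dots,x_t)$ to $u_t\in\mathbb U$. After each step it can compute the label

$$y_t:=h_t(x_t)=g(x_t)^\dagger\big(x_{t+1}-\bar f(x_t,u_t)\big).$$

We measure the time variation of $h=(h_t)_{t\ge0}$ in two ways.

**Definition 1.** For $\Omega\subset\mathbb R$, an *$\Omega$-polynomial* is a finite sum $P_t(x)=\operatorname{Re}\sum_l a_l(x)e^{2\pi\mathrm i\alpha_lt}$ with continuous $a_l:\mathcal X\to\mathbb C^m$ and $\alpha_l\in\Omega\cup\mathbb Q$. Set

$$\Delta_\Omega(h)=\inf_P\ \limsup_{t\to\infty}\|h_t-P_t\|_{\mathcal X}.$$

Even for $\Omega=\emptyset$, we have $\Delta_\Omega(h)=0$ whenever $h$ is continuous in $x$ and eventually constant or periodic in $t$, with any period. Adding noise of size $\bar\omega$ increases $\Delta_\Omega$ by at most $\bar\omega$.

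**Definition 2.** Let $N(n,\epsilon)\le\infty$ be the least size of a set of $n$-tuples of continuous maps with the following property: for every sufficiently large $t$, some tuple $(\varphi_0,\dots,\varphi_{n-1})$ in the set satisfies $\|h_{t+i}-\varphi_i\|_{\mathcal X}\le\epsilon$ for all $i<n$. The *entropy* of $h$ is

$$\operatorname{ent}(h)=\sup_{\epsilon>0}\ \inf_{n\ge1}\ \tfrac1n\log_2N(n,\epsilon).$$

The entropy is zero for almost periodic uncertainty with arbitrary frequencies, that is, when $\Delta_{\mathbb R}(h)=0$. Indeed, finitely many initial phases determine a window of any length up to $\epsilon$. It is also zero for bounded equicontinuous drifts with $\|h_{t+1}-h_t\|_{\mathcal X}\to0$, whose late windows are nearly constant.

**Problem Statement.** Determine how large $h$ may be, and how it may vary in time, if one controller is to satisfy (1-a) and regulate (1) without knowing a parametrization or a modulus of continuity of $h$.

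## III. Learning based controller

Fix a countable set $\Omega$, possibly empty. The prediction $\hat h_t$ of $y_t$ combines a list of experts. Expert $j$ outputs $\hat y_t^j$ after seeing $x_t$.

### A. The experts

Expert 1 is the DNN. Its architecture and training are arbitrary, and may be those of [1].

Expert 2 searches the past for a similar state at a similar phase. Enumerate $\Omega\cup\mathbb Q=\{\alpha_1,\alpha_2,\dots\}$ and put

$$D(t,s)=\|x_t-x_s\|+\frac1{s+1}+\sum_{l=1}^t2^{-l}\big|e^{2\pi\mathrm i\alpha_l(t-s)}-1\big|.$$

Its output is $y_{s(t)}$, where $s(t)$ minimizes $D(t,s)$ over $0\le s<t$. At $t=0$ it outputs zero.

The remaining experts are needed only for the statements about zero entropy. They are indexed by the countably many triples $(n,k,\mathcal W)$, where $n,k\ge1$ and $\mathcal W$ is a finite set of $n$-tuples of polynomial maps with rational coefficients. Such an expert divides time into blocks of length $n$ and starts each block with all of $\mathcal W$. At position $i$ of a block, each surviving tuple proposes $\varphi_i(x_t)$. The expert outputs a point within $2^{-k}$ of more than half of the proposals, or zero if there is no such point. It then discards the tuples that missed $y_t$ by more than $2^{-k}$.

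### B. Combining the experts

For $k\ge0$, let $M_t^{j,k}$ count the times $s<t$ with $\|\hat y_s^j-y_s\|>2^{-k}$. At level $k$, expert $j$ has weight $2^{-j-M_t^{j,k}}$. Let $C_t^k$ be the set of points $y$ such that the experts with output within $2^{-k}$ of $y$ carry more than half of the total weight at that level.

Choose $\hat h_t\in C_t^0\cap\dots\cap C_t^k$ for the largest $k\le t$ for which this intersection is nonempty. If there is no such $k$, use the DNN output. Write $e_t=\|\hat h_t-y_t\|$.

## IV. Model predictive controller

### A. Nonlinear models

Let $w_a\ge0$ be the largest effect on the state that we allow the learning component, and put $w'_{\max}=w_{\max}+w_a$. In [1], $w_a=\delta_gu^a_{\max}$, where $u^a_{\max}$ bounds the network output. We use the nominal MPC only through its value function $V$ and its feedback $\kappa$.

**Assumption 1.** The function $V:\mathbb R^d\to[0,\infty)$ is continuous and vanishes exactly at the origin. For some $c>0$, the set $\mathcal X_c=\{V\le c\}$ lies in $\mathcal X$, and $\kappa$ maps it into $\mathbb U$. There are $\gamma\in[0,1)$ and $c_3>0$ such that

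$$V\big(\bar f(x,\kappa(x)+v)\big)\le\gamma V(x)+c_3\|g(x)v\|\tag{2}$$

whenever $x\in\mathcal X_c$ and $\|g(x)v\|\le w'_{\max}$.

This is the standard tube MPC estimate; see [3] and [1, Lemmas 2 and 3]. We take all predicted inputs in a fixed set, so that $V$ does not depend on the network. Time is counted from the end of the finite reference tracking phase of [1].

The compensation permitted at a state $x$ is

$$\mathcal A(x)=\big\{a:\ \kappa(x)-a\in\mathbb U,\ \ \|g(x)a\|\le w_a,\ \ \gamma V(x)+c_3\big(w_{\max}+\|g(x)a\|\big)\le c\big\}.$$

We apply

$$u_t=\kappa(x_t)-a_t,\qquad a_t=\arg\min_{a\in\mathcal A(x_t)}\|g(x_t)(\hat h_t-a)\|.\tag{3}$$

This is a convex problem in $m$ variables. It restricts learning near the boundary of the tube, where the MPC makes progress unaided, and releases it near the origin.

### B. Linear models

For the exact results, the bound in (1-c) is replaced by $h_t(x)\in\mathcal H$, where $\mathcal H\subset\mathbb R^m$ is a known compact convex set with more than one point. Following [20], define

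$$\mathcal S_0=\mathcal X,\qquad\mathcal S_{k+1}=\{x\in\mathcal X:\ \bar f(x,u+\mathcal H)\subset\mathcal S_k\text{ for some }u\in\mathbb U\},\qquad\mathcal S_\infty=\bigcap_k\mathcal S_k.$$

These sets are compact and decreasing. By compactness of $\mathbb U$, each $x\in\mathcal S_\infty$ has an input $\kappa_\infty(x)\in\mathbb U$ with $\bar f(x,\kappa_\infty(x)+\mathcal H)\subset\mathcal S_\infty$. Thus $\mathcal S_\infty$ is the largest robust control invariant subset of $\mathcal X$.

By the *linear case* we mean that $\bar f(x,u)=Ax+Bu$, the pair $(A,B)$ is stabilizable, and $\mathcal X$ is convex. Then $\mathcal S_\infty$ is convex. Suppose that

$$-\mathcal H\subset\operatorname{int}\mathbb U,\qquad B(\mathcal H-\mathcal H)\subset\operatorname{int}\mathcal S_\infty.\tag{4}$$

Choose a gain $K$, a number $\lambda\in(0,1)$ and an ellipsoid $E$ centered at the origin with $(A+BK)E\subset\lambda E$. By (4), we can shrink $E$ until

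$$KE-\mathcal H\subset\mathbb U,\qquad2E+B(\mathcal H-\mathcal H)\subset\mathcal S_\infty.\tag{5}$$

Let $\tau_t$ be the largest $\tau\in[0,1]$ with $x_t\in\tau E+(1-\tau)\mathcal S_\infty$. Write $x_t=\tau_t\zeta_t+(1-\tau_t)\xi_t$ with $\zeta_t\in E$ and $\xi_t\in\mathcal S_\infty$. Let $\tilde h_t$ be the Euclidean projection of $\hat h_t$ onto $\mathcal H$, and apply

$$u_t=\tau_t\,(K\zeta_t-\tilde h_t)+(1-\tau_t)\,\kappa_\infty(\xi_t).\tag{6}$$

## V. Algorithm and stability

**Algorithm 1.** At each time $t$:

1. Evaluate the experts at $x_t$ and form $\hat h_t$.
2. Solve the nominal MPC problem to obtain $\kappa(x_t)$.
3. Apply (3) and measure $x_{t+1}$.
4. Store $(x_t,y_t)$, update the experts and their weights, and train the DNN as desired.

The first lemma compares the prediction with every expert, including the DNN.

**Lemma 1.** For all $j\ge1$, $k\ge0$ and $T\ge0$,

$$\#\{t<T:e_t>2^{1-k}\}\le k+3(k+1)\big(j+M_T^{j,k}\big).$$

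**Lemma 2.** Suppose that $x_t\in\mathcal X$ for all $t$.

(i) If $\Delta_\Omega(h)<1/2$, then $\limsup_te_t\le8\Delta_\Omega(h)$.

(ii) If $\operatorname{ent}(h)=0$, then $\{t:e_t>\eta\}$ has density zero for every $\eta>0$.

The next assumption concerns the actuators. It says that the uncertainty could be canceled on an inner level set if it were known.

**Assumption 2.** There is $\hat c\in(0,c]$ such that $\kappa(x)-h_t(x)\in\mathbb U$ and $\|g(x)h_t(x)\|\le w_a$ for all $t$ whenever $V(x)\le\hat c$.

**Theorem 1.** Let $\Omega$ be countable, let Assumptions 1 and 2 hold, and suppose that

$$c_3w_{\max}<(1-\gamma)\hat c,\qquad c_3w'_{\max}\le c.\tag{7}$$

Put $\bar\gamma=\gamma+c_3w_{\max}/\hat c<1$ and $C=\max\{2c,\ 8c_3\delta_g/(1-\bar\gamma)\}$. For every $x_0\in\mathcal X_c$ and every DNN, Algorithm 1 has the following properties.

(i) $x_t\in\mathcal X_c$ and $u_t\in\mathbb U$ for all $t$.

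(ii) $\limsup_tV(x_t)\le C\Delta_\Omega(h)$. In particular, $x_t\to0$ if $\Delta_\Omega(h)=0$.

(iii) If $\operatorname{ent}(h)=0$, then $\frac1T\sum_{t<T}\|x_t\|\to0$.

In this notation, the tube condition of [1, Theorem 1] is $c_3w'_{\max}<(1-\gamma)c$. Take $\hat c=c$ and $w_a=w_{\max}$. Then [1] requires $c_3w_{\max}<(1-\gamma)c/2$, whereas (7) holds as soon as

$$c_3w_{\max}<\min\{1-\gamma,\ 1/2\}\,c.$$

For $\gamma\ge1/2$, this doubles the admissible uncertainty. It is then the same inequality that (2) requires for a contracting tube without any learning.

The hypotheses of [1] permit a small part of $h$ to exceed the reserved authority, so they do not formally imply Assumption 2. Our controller covers that case as well.

**Proposition 1.** Let $h$ be time invariant and continuous, and assume the following hypotheses of [1, Theorem 1].

- Assumption 1 holds with $w_a=\delta_gu^a_{\max}>0$ and $V(x)\ge c_1\|x\|^2$. Moreover, $c_3w'_{\max}<(1-\gamma)c$, and $\kappa(x)-a\in\mathbb U$ whenever $\|a\|\le u^a_{\max}$.
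- On $\{V\le\hat c\}$, the constants $c_3,\delta_g$ can be replaced by $\hat c_3\le c_3$ and $\hat\delta_g\le\delta_g$. On this set an ideal network $a^*$ satisfies $\|a^*(x)\|\le u^a_{\max}$ and $\|h(x)-a^*(x)\|\le\beta\|x\|^2$. Here $c_3w'_{\max}/(1-\gamma)\le\hat c\le c$, the range in which the tube estimate of [1] makes this set invariant.
- For a learning rate $\theta\in(0,1)$ and a feature bound $\sigma\ge m$, we have $\gamma^2<1/2$ and $\beta<\frac{c_1m}{\sqrt2\sigma\hat c_3\hat\delta_g}\sqrt{(1-2\gamma^2)(1-\theta)}$.

Then Algorithm 1 satisfies the constraints and gives $x_t\to0$ for every $x_0\in\mathcal X_c$.

The second inequality in (7) says that one wrong cancellation at the origin does not leave the tube. A condition of this kind is unavoidable.

**Theorem 2.** Let $\mathcal H$ and $\mathcal S_\infty$ be as in Section IV-B.

(i) Consider any system (1). Suppose that some controller, started at $x_0$, satisfies the constraints and achieves $x_t\to0$ for every time invariant continuous $h$ with values in $\mathcal H$. Then $x_0\in\mathcal S_\infty$ and

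$$-\mathcal H\subset\mathbb U,\qquad g(0)(\mathcal H-\mathcal H)\subset\mathcal S_\infty.\tag{8}$$

(ii) In the linear case, let (4) hold, let $\Omega$ be countable, and let $x_0\in\operatorname{int}\mathcal S_\infty$. Then (6) satisfies the constraints for every $h$ with values in $\mathcal H$. It gives $x_t\to0$ if $\Delta_\Omega(h)=0$, and $\frac1T\sum_{t<T}\|x_t\|\to0$ if $\operatorname{ent}(h)=0$.

(iii) In the linear case, let $\mathcal H=\rho\mathcal H_0$, and let $\rho^*$ be the supremum of the $\rho$ for which (8) holds, with $\mathcal S_\infty$ computed for $\rho\mathcal H_0$. Then (4) holds for every $\rho\in(0,\rho^*)$.

Thus, in the linear case, safe regulation cannot be guaranteed from any initial state when $\rho>\rho^*$. When $\rho<\rho^*$, it is achieved from the whole interior of the largest set on which safety alone can be guaranteed.

Theorem 2 also shows that the constants in (7) cannot be improved under Assumptions 1 and 2. Take $x=(p,q)$ and

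$$V(x)=|p|+|q|,\qquad\bar f(x,u)=(u,\gamma V(x)),\qquad\mathcal X=\mathcal X_c,\qquad\mathcal H=[-w,w]\subset\mathbb U.$$

The assumptions hold with $\kappa=0$, $c_3=1$, $\hat c=c$ and $w_a=w_{\max}=w$. Condition (7) reads $w<(1-\gamma)c$ and $2w\le c$. Conversely, safety of the first step from $V(x_0)=c$ requires $w\le(1-\gamma)c$, and (8) requires $2w\le c$.

We turn to the limits on time variation.

**Theorem 3.** Consider any system (1), any initial state, any controller and any $\rho>0$.

(i) If $\Omega\subset\mathbb R$ is an uncountable Borel set, there is $h$ with $\|h_t(x)\|\le\rho$ and $\Delta_\Omega(h)=0$ for which $x_t\not\to0$. It can be chosen Lipschitz in $x$, uniformly in $t$.

(ii) For every $\eta>0$, there is $h$ with $\|h_t(x)\|\le\rho$ and $\operatorname{ent}(h)\le\eta$ for which $\frac1T\sum_{t<T}\|x_t\|\not\to0$.

Suppose that the size hypotheses of Theorem 1 or Theorem 2(ii) cover all $h$ bounded by $\rho$. For a Borel set $\Omega$, one controller then regulates all such $h$ with $\Delta_\Omega(h)=0$ *if and only if $\Omega$ is countable*. In particular, knowing that the frequencies lie in a short interval is not enough.

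The reason is that a converging state stops visiting most of the state space, so the controller loses track of the phases there. A small perturbation can then set off a chain of growing prediction errors.

## VI. Wing-rock example

We evaluate Theorem 2 analytically for the model of [1, §VI]. Let $s$ be 400 times the roll angle and $v$ be 20 times the roll rate. The model becomes

$$s^+=s+v,\qquad v^+=v+u+h,\qquad|s|\le\Sigma:=\tfrac{200\pi}3,\quad|v|\le\tfrac{20\pi}3,\quad|u|\le\tfrac\pi4.$$

Let $\mathcal H=[-\rho,\rho]$ and $a=\pi/4-\rho>0$. The worst case stopping distance is $J(v)=\sum_{k\ge0}\max\{v-ka,0\}$. For $v\ge0$, it satisfies $v^2/(2a)\le J(v)\le v^2/(2a)+v$.

Condition (8) asks that $\{0\}\times[-2\rho,2\rho]\subset\mathcal S_\infty$. Starting from $(0,2\rho)$ with $h\equiv\rho$ shows that this requires $J(2\rho)\le\Sigma$.

Conversely, suppose that $J(2\rho)\le\Sigma$ and $a\le1/2$. The set

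$$\mathcal S=\{(s,v):\ s+J(v)\le\Sigma,\ \ -s+J(-v)\le\Sigma\}$$

contains the segment above. It lies in $\mathcal X$, because $|s|\le\Sigma$ and $|v|\le2\sqrt{a\Sigma}<20\pi/3$ on it.

To check invariance, take $(s,v)\in\mathcal S$. The identity $J(v)=\max\{v,0\}+J(v-a)$ gives $s^++J(v-a)\le\Sigma$ and $-s^++J(-v-a)\le\Sigma$. Hence the slice of $\mathcal S$ at $s^+$ is an interval $[v_-,v_+]\ni0$ with $v_+\ge v-a$ and $v_-\le v+a$. It also contains $2\rho$ or $-2\rho$. Therefore $[v_-+\rho,v_+-\rho]$ is nonempty and meets $[v-\pi/4,v+\pi/4]$. Choosing $v+u$ in the intersection keeps the state in $\mathcal S$, so (8) holds.

We have $J(2\rho)<192<\Sigma$ at $\rho=0.779$, and $J(2\rho)>225>\Sigma$ at $\rho=0.780$. Consequently,

$$0.779\le\rho^*\le0.780.$$

For comparison, consider a design that reserves $u^a_{\max}\ge\rho$ and must withstand a persistent disturbance $\rho+u^a_{\max}$ with the remaining input, as in the constraint tightening of [1]. It needs $\rho\le\pi/12<0.262$.

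The uncertainty in Experiment 2 of [1] is bounded by $0.45$, and for $\rho=0.45$ its initial state is interior to $\mathcal S$. Apart from a noise term, that uncertainty has period 100. The law (6) therefore satisfies the constraints in that experiment. Without the noise term it also gives $x_t\to0$, without being told the period.

## VII. Conclusion

The margin needed for learning an unstructured matched uncertainty is room for one wrong cancellation at the origin. This holds in Lyapunov form for nonlinear models, and it determines the critical uncertainty size for stabilizable linear models with convex constraints. Convergence survives almost periodic variation over a Borel frequency set exactly when that set is countable.

Our predictor stores all past samples, and the infinite list of experts used for zero entropy is not intended for real time use. We give no convergence rate. Open questions include the boundary cases between (4) and (8), an exact size condition for general nonlinear models, and convergence with finitely many unknown real frequencies.

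## Appendix

### Proof of Lemma 1

At each level, the total weight starts at one and never increases. If $y_t\notin C_t^i$, then experts carrying at least half of the level $i$ weight have their weights halved. The total is thus multiplied by at most $3/4$.

If this happens $n_i$ times before $T$, then $(3/4)^{n_i}\ge2^{-j-M_T^{j,i}}$. For $i\le k$, it follows that

$$n_i\le3\big(j+M_T^{j,i}\big)\le3\big(j+M_T^{j,k}\big).$$

Two strict majorities share an expert, so $C_t^k$ has diameter at most $2^{1-k}$. If $t\ge k$ and $y_t\in C_t^i$ for all $i\le k$, then $\hat h_t\in C_t^k$, and hence $e_t\le2^{1-k}$. At most $k+\sum_{i\le k}n_i$ times before $T$ are not of this kind. ∎

### Proof of Lemma 2

(i) We first show that $D(t,s(t))\to0$. Otherwise $D(t,s(t))>\epsilon$ on an infinite set of times, for some $\epsilon>0$. By compactness and a diagonal argument, this set has a subsequence along which $x_t$ and every $e^{2\pi\mathrm i\alpha_lt}$ converge. Two sufficiently late members $s<t$ of the subsequence satisfy $D(t,s)<\epsilon$, a contradiction.

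Hence $s(t)\to\infty$, $\|x_t-x_{s(t)}\|\to0$, and $e^{2\pi\mathrm i\alpha_l(t-s(t))}\to1$ for each $l$. For any $\Omega$-polynomial $P$, uniform continuity of its coefficients gives $P_t(x_t)-P_{s(t)}(x_{s(t)})\to0$. Taking the infimum over $P$, we obtain

$$\limsup_t\|y_t-y_{s(t)}\|\le2\Delta_\Omega(h).$$

So $M_T^{2,k}$ is bounded in $T$ whenever $2^{-k}>2\Delta_\Omega(h)$. Lemma 1 then gives $\limsup_te_t\le2^{1-k}$. Take the largest such $k$, or let $k\to\infty$ if $\Delta_\Omega(h)=0$.

(ii) Fix $k\ge0$ and $\epsilon>0$, and choose $n$ with $\log_2N(n,2^{-k-2})\le\epsilon n$. By the Weierstrass theorem, there is a set $\mathcal W$ of at most $2^{\epsilon n}$ tuples of rational polynomial maps that approximates every late window within $2^{-k-1}$.

Consider the expert $(n,k+1,\mathcal W)$. If more than half of its surviving proposals are within $2^{-k-1}$ of $y_t$, its error is at most $2^{-k}$. Otherwise at least half of the survivors are discarded. In every late block some tuple survives to the end, so the block contains at most $\epsilon n$ errors larger than $2^{-k}$.

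Lemma 1 now gives

$$\limsup_T\tfrac1T\#\{t<T:e_t>2^{1-k}\}\le3(k+1)\epsilon.$$

Letting $\epsilon\to0$ for each fixed $k$ proves the claim. ∎

### Proof of Theorem 1

(i) Let $x_t\in\mathcal X_c$. The set $\mathcal A(x_t)$ is closed and convex, and it contains zero by the first inequality in (7). Thus (3) is well defined and $u_t\in\mathbb U$. Moreover,

$$\|g(x_t)(y_t-a_t)\|\le w_{\max}+\|g(x_t)a_t\|\le w'_{\max}.$$

By (2) and the last constraint in $\mathcal A(x_t)$, we get $V(x_{t+1})\le c$. Induction completes the proof.

(ii) Write $x=x_t$, and put $r_t=\min_{a\in\mathcal A(x)}\|g(x)(y_t-a)\|$. Projection onto $\mathcal A(x)$ is nonexpansive in the norm $\|g(x)\,\cdot\,\|$, so

$$\|g(x)(y_t-a_t)\|\le r_t+\delta_ge_t.\tag{9}$$

We claim that $r_t\le w_{\max}V(x)/\hat c$. If $V(x)>\hat c$, take $a=0$. Otherwise take $a=\mu y_t$ with $\mu=1-V(x)/c$. The first two constraints in $\mathcal A(x)$ hold by Assumption 2 and convexity of $\mathbb U$. The third holds by (7), because

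$$\gamma V(x)+c_3(w_{\max}+\mu w_a)=(1-\mu)(\gamma c+c_3w_{\max})+\mu\,c_3w'_{\max}\le c.$$

Hence $r_t\le(1-\mu)w_{\max}=w_{\max}V(x)/c$, which proves the claim.

Combining the claim with (2) and (9) gives

$$V(x_{t+1})\le\bar\gamma V(x_t)+c_3\delta_ge_t.\tag{10}$$

If $\Delta_\Omega(h)<1/2$, the stated bound follows from Lemma 2(i). Otherwise it follows from $V(x_t)\le c$. Since $\mathcal X_c$ is compact and $V$ vanishes only at the origin, $V(x_t)\to0$ implies $x_t\to0$.

(iii) If $e_s\le\eta$ for $t-n\le s<t$, then (10) gives

$$V(x_t)\le\bar\gamma^nc+\frac{c_3\delta_g\eta}{1-\bar\gamma}.$$

Given $\epsilon>0$, choose $n$ and $\eta$ so that this forces $\|x_t\|\le\epsilon$. By Lemma 2(ii), the remaining times have density zero. Since the state is bounded, the claim follows. ∎

### Proof of Proposition 1

Condition (7) holds because $w_a>0$. The proofs of Theorem 1(i) and of (9) did not use Assumption 2. Neither did the proof of (10) in the case $V(x_t)>\hat c$.

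Suppose that $V(x_t)\le\hat c$. The condition $c_3w'_{\max}<(1-\gamma)c$ gives $a^*(x_t)\in\mathcal A(x_t)$, so $r_t\le\hat\delta_g\beta V(x_t)/c_1$. Thus (10) holds with $\bar\gamma$ replaced by

$$\gamma+\hat c_3\hat\delta_g\beta/c_1<\gamma+\sqrt{1/2-\gamma^2}\le1,$$

where the last step is the Cauchy–Schwarz inequality. Use the larger of the two contraction factors. Since $e_t\to0$ by Lemma 2(i), we obtain $x_t\to0$. ∎

### Proof of Theorem 2

(i) Call $x_t$ *new* if it differs from $x_0,\dots,x_{t-1}$. At a new state, choose a continuous $\chi:\mathbb R^d\to[0,1]$ that equals one at $x_t$ and zero at the earlier states. For $v\in\mathcal H$ and $\eta\in[0,1]$, the function

$$(1-\eta\chi)h+\eta\chi v\tag{11}$$

is continuous, takes values in $\mathcal H$, and produces the same $x_0,\dots,x_t$ and $u_t$.

We show by induction on $k$ that $\bar f(x_t,u_t+\mathcal H)\subset\mathcal S_k$ for every admissible $h$ and every new state $x_t$. For $k=0$, apply safety to (11) with $\eta=1$.

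For the induction step, note that $g(x_t)$ is injective. So for all but finitely many $v\in\mathcal H$, the successor $\bar f(x_t,u_t+v)$ is new. The induction hypothesis, applied to (11) with $\eta=1$ at time $t+1$, places this successor in $\mathcal S_{k+1}$. The remaining $v$ follow because $\mathcal S_{k+1}$ is closed and $\mathcal H$ has no isolated points. Therefore

$$\bar f(x_t,u_t+\mathcal H)\subset\mathcal S_\infty\quad\text{at every new state.}\tag{12}$$

In particular, $x_0\in\mathcal S_\infty$.

Now fix $v_0\in\mathcal H$ and $\epsilon\in(0,1)$, and start with $h\equiv v_0$. For $t=0,1,\dots$, apply (11) with some $v\ne h(x_t)$ and with $\eta\le\epsilon2^{-t}$ chosen so that $x_{t+1}$ is new. Only finitely many $\eta$ are excluded. The resulting functions converge uniformly to an admissible $h$ within $2\epsilon\operatorname{diam}\mathcal H$ of $v_0$. Every state on its trajectory is new.

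By hypothesis $x_t\to0$, so

$$u_t+h(x_t)=g(x_t)^\dagger\big(x_{t+1}-f(x_t)\big)\to0.$$

Hence $u_t\to-h(0)$ and $-h(0)\in\mathbb U$. Passing to the limit in (12) gives $g(0)(\mathcal H-h(0))\subset\mathcal S_\infty$. Letting $\epsilon\to0$ proves (8), since $v_0$ was arbitrary.

(ii) Let $|\cdot|_E$ be the norm with unit ball $E$, and choose $R$ with $\mathcal S_\infty\subset RE$. We have $\tau_0>0$, since $x_0/(1-\tau)\in\mathcal S_\infty$ for small $\tau$.

Suppose that $x_t\in\mathcal S_\infty$. By (5) and convexity, $u_t\in\mathbb U$. The successor is $x_{t+1}=\tau_t\zeta^++(1-\tau_t)\xi^+$, where

$$\zeta^+=(A+BK)\zeta_t+B(y_t-\tilde h_t),\qquad\xi^+=A\xi_t+B\big(\kappa_\infty(\xi_t)+y_t\big)\in\mathcal S_\infty.$$

By (5), $\zeta^++E\subset\mathcal S_\infty$. In particular $\zeta^+/R\in E$, so $(1+1/R)\zeta^+\in\mathcal S_\infty$. Convexity gives $x_{t+1}\in\big(1-\frac{\tau_t}{R+1}\big)\mathcal S_\infty\subset\mathcal S_\infty$. This proves safety, and also

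$$\tau_{t+1}\ge\tau_t/(R+1).\tag{13}$$

Let $b$ be the norm of $B$ as a map from $\|\cdot\|$ to $|\cdot|_E$, and take $0<\eta\le(1-\lambda)/(2b)$. Suppose that $e_t\le\eta$. Since $\|\tilde h_t-y_t\|\le e_t$, we have $|\zeta^+|_E\le(1+\lambda)/2$. Put $q=(1-\lambda)/(2R)$ and $\delta=\min\{1-\tau_t,\ q\tau_t\}$. Then

$$x_{t+1}=(\tau_t\zeta^++\delta\xi^+)+(1-\tau_t-\delta)\xi^+,\qquad|\tau_t\zeta^++\delta\xi^+|_E\le\tau_t\le\tau_t+\delta.$$

It follows that

$$\tau_{t+1}\ge\min\{1,(1+q)\tau_t\}\quad\text{whenever }e_t\le\eta.\tag{14}$$

Let $M=\#\{t<T:e_t>\eta\}$. Sum the increments of $\log\tau_t\le0$, using (13) and (14). This gives

$$\#\{t<T:\tau_{t+1}<1\}\le M+\frac{\log(1/\tau_0)+M\log(R+1)}{\log(1+q)}.$$

When $\tau_t=1$, we have $x_{t+1}=(A+BK)x_t+B(y_t-\tilde h_t)$. After $n$ consecutive steps with $\tau_t=1$ and $e_t\le\eta$, the state therefore satisfies $|x|_E\le\lambda^n+b\eta/(1-\lambda)$.

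Thus, for each $\epsilon>0$, there are $\eta>0$ and $C'$, independent of $T$, such that

$$\#\{t<T:\|x_t\|>\epsilon\}\le C'(1+M).$$

By Lemma 2, $M$ is bounded if $\Delta_\Omega(h)=0$, and $M=o(T)$ if $\operatorname{ent}(h)=0$. Both conclusions follow.

(iii) Choose $\rho'>\rho$ satisfying (8), let $\mathcal S'$ be its largest invariant set, and put $\mu=\rho/\rho'<1$. Let $E_0\subset\mathcal X$ be an ellipsoid centered at the origin with $(A+BK)E_0\subset E_0$ and $KE_0\subset\mathbb U$, for a stabilizing gain $K$.

Taking convex combinations of inputs shows that $\mu\mathcal S'+(1-\mu)E_0\subset\mathcal X$ is robust control invariant for $\mathcal H=\rho\mathcal H_0$. Hence

$$B(\mathcal H-\mathcal H)+(1-\mu)E_0\subset\mathcal S_\infty.$$

Also $-\mathcal H\subset\mu\mathbb U\subset\operatorname{int}\mathbb U$. This proves (4). ∎

### Proof of Theorem 3

Fix a unit vector $\nu\in\mathbb R^m$, and put $b=\min_{\|x\|\le1}\|g(x)\nu\|>0$.

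(i) Every uncountable Borel subset of $\mathbb R$ contains a nonempty compact set without isolated points [21, Theorem 13.6]. Let $\Pi\subset\Omega$ be such a set.

Put $L=20/b$, $r=\min\{1,\rho/(8L)\}$ and $r_k=2^{-k}r$. For $k\ge0$, let $\psi_k(x)$ equal one for $r_{k+1}\le\|x\|\le r_k$, and zero for $\|x\|\le r_{k+2}$ or $\|x\|\ge2r_k$. In between, let it be affine in $\|x\|$.

A *configuration* consists of frequencies $\alpha_k\in\Pi$ and real sequences $p,p_k$, each a uniform limit of periodic sequences, with $|p|\le\rho/2$ and $|p_k|\le1$. It defines

$$h_t(x)=\nu\Big(p(t)+L\sum_{k\ge0}r_k\psi_k(x)\big[\cos(2\pi\alpha_kt)+p_k(t)\big]\Big).\tag{15}$$

The series converges uniformly, so $\Delta_\Omega(h)=0$. Also $\|h_t(x)\|\le\rho/2+4Lr\le\rho$. Each $r_k\psi_k$ is 4-Lipschitz, and at most three of them are nonzero at any point. Thus $h$ is Lipschitz in $x$, uniformly in $t$.

The configurations form a complete metric space under the distance

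$$\sup_t|p(t)-p'(t)|+\sup_k|\alpha_k-\alpha'_k|+\sup_{k,t}|p_k(t)-p'_k(t)|.$$

For fixed $(t,x)$, the value (15) is continuous in this distance. Suppose, for a contradiction, that $x_t\to0$ for every configuration.

**Claim.** Take a configuration with $\sup_t|p(t)|<\rho/2$ and $\sup_{k,t}|p_k(t)|<1$. For every $T_0$ and every sufficiently small $\epsilon>0$, some configuration within distance $\epsilon$ has the same trajectory up to $T_0$ and satisfies $\|x_t\|>r$ at a later time.

*Step 1: changes that the controller cannot see.* Choose $\ell\ge0$ with $r_{\ell+1}<b\epsilon/2$. Then choose $T>T_0$ such that $\|x_t\|\le r_{\ell+2}$ for all $t\ge T$.

To *retune* scale $k$ to $\alpha'\in\Pi$, replace $\alpha_k$ by $\alpha'$, and add to $p_k$ the $T$-periodic sequence equal to $\cos(2\pi\alpha_kt)-\cos(2\pi\alpha't)$ for $0\le t<T$. This leaves $h_t(x)$ unchanged whenever $t<T$ or $\|x\|\le r_{k+2}$. It moves the configuration by at most $(1+2\pi T)|\alpha'-\alpha_k|$.

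*Step 2: times at which these changes are large.* For each $k\le\ell$, choose two alternatives $\alpha_{k,1},\alpha_{k,2}\in\Pi\setminus\{\alpha_k\}$. List the differences $\alpha_{k,j}-\alpha_k$ as $\delta_1,\dots,\delta_{2\ell+2}$. Since $\Pi$ has no isolated points, we can choose them successively so that

$$(1+2\pi T)|\delta_1|\le\frac\epsilon2,\qquad\frac1{50|\delta_1|}\ge\ell+3,\qquad|\delta_{i+1}|\le\frac{|\delta_i|}{100}.$$

For $\delta_i=\alpha_{k,j}-\alpha_k$, consider the real $t$ for which $\delta_it$ is within $1/100$ of $j/3$ modulo one. They form intervals of length $1/(50|\delta_i|)$, repeated with period $1/|\delta_i|$. Each interval for $\delta_{i+1}$ has length at least $2/|\delta_i|$, so it contains a whole interval for $\delta_i$. Nesting these intervals gives an integer $t^*\ge T$ such that all the conditions hold for $t^*\le t\le t^*+\ell+1$.

Among three equally spaced angles, one has cosine at least $1/2$ and one has cosine at most $-1/2$. Hence, at each of these times and for each $k\le\ell$, two of the three numbers

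$$\cos(2\pi\alpha_kt),\qquad\cos(2\pi\alpha_{k,1}t),\qquad\cos(2\pi\alpha_{k,2}t)$$

differ by at least $1-4\pi/100>1/2$.

*Step 3: a chain of errors.* Add to $p$ a sequence of period $t^*+1$ that vanishes for $0\le t<t^*$ and equals $\pm\epsilon/2$ at $t^*$. The states and inputs up to $t^*$ are unchanged. One of the two signs gives $\|x_{t^*+1}\|\ge b\epsilon/2>r_{\ell+1}$. If this norm exceeds $r$, we are done.

Otherwise the following holds at $t=t^*+1$ for some $k\le\ell$:

$$r_{k+1}<\|x_t\|\le r_k,\qquad\|x_s\|\le r_{k+2}\ \text{ for }T\le s<t,\tag{16}$$

and no scale with index at most $k$ has been retuned.

In this situation, retuning scale $k$ changes neither $x_0,\dots,x_t$ nor $u_t$. Since $\psi_k(x_t)=1$, Step 2 shows that two of the three available frequencies give successors at least $bLr_k/2=10r_k$ apart. Select one with $\|x_{t+1}\|\ge5r_k$.

Either $\|x_{t+1}\|>r$, or the situation (16) recurs at time $t+1$ with an index $k'\le k-3$. The process therefore ends within $\ell+1$ steps, all at times covered by Step 2. Each scale is retuned at most once, so the configuration has moved by at most $\epsilon$. This proves the claim.

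Start with $p=p_k=0$ and apply the claim repeatedly, each time taking $T_0$ beyond the last excursion constructed. Choose tolerances whose sum is less than $\min\{1,\rho/2\}$. The configurations converge. By continuity of (15) and induction on $t$, the limit reproduces every preserved segment of trajectory. Its state satisfies $\|x_t\|>r$ infinitely often, a contradiction.

(ii) Take an integer $n\ge1/\eta$, and let $h_t=\pm\rho\nu$ be constant on consecutive blocks of length $n$. Choose the sign at the first time $t$ of each block so as to maximize $\|x_{t+1}\|$. Then $\|x_t\|>1$ or $\|x_{t+1}\|\ge b\rho$, so the time average does not tend to zero. There are at most $n\,2^{n'/n+2}$ different windows of length $n'$. Hence $\operatorname{ent}(h)\le1/n\le\eta$. ∎
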